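# Latent MDPs with Optimistic Posterior Sampling: Local Decoupling and Square-Root Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret in latent MDPs, where each episode takes place in one of $M$ unknown MDPs whose identity is never revealed. Without separation or observability conditions, the best known regret with a coefficient polynomial in the horizon grows as $T^{2/3}$. We show that optimistic posterior sampling, run after a short warm-up, has regret $\mathrm{poly}(M,S,A,H)^M\sqrt{T\ln T}$ in every latent MDP, plus a term that is independent of $T$ and polynomial in an inverse reachability parameter. For reward-mixing MDPs we obtain the square-root rate with no condition on the dynamics. The proof rests on a new structural fact: latent MDPs that agree with the true one to accuracy $\Delta$ have trajectory likelihoods much closer than $\Delta$ to a single low-dimensional linear space. This gives a Hellinger decoupling inequality for on-policy data.

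## 1 Introduction

In a latent MDP (LMDP), the environment draws one of $M$ MDPs, called the context, at the start of each episode. The agent acts for $H$ steps without being told which one was drawn. The model describes short interactions with users or patients of unknown type, and it is among the simplest partially observed problems whose optimal policy depends on the whole history.

There are two basic questions about learning in this model: how many episodes are needed to find a good policy, and how much reward is lost along the way. For the first, Kwon et al. (2021a) proved a lower bound of $\Omega((SA/M)^M/\epsilon^2)$, and Kwon et al. (2024a) gave an upper bound that is polynomial for each fixed $M$. Their result yields regret of order $T^{2/3}$ by exploring and then committing, and they left open whether regret $\mathrm{poly}(S,A,H)^M\sqrt T$ is possible. To our knowledge, the question is also open for reward-mixing MDPs, where only the rewards depend on the context. The answer is not automatic, since neighboring models have polynomial sample complexity and yet force $T^{2/3}$ regret (Chen et al., 2023; Kwon et al., 2024b).

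In this paper, we answer the question positively up to an additive term. Let $\Gamma=(MSAH|\mathcal R|)^{O(M)}$, where $\mathcal R$ is the set of reward values. A single algorithm achieves
$$\mathrm{Reg}(T)\le \Gamma\sqrt{T\ln T}+\lambda^{-10}$$
in every LMDP, without knowing $\lambda$. Here $\lambda\ge w_{\min}\eta^{8M}$, where $w_{\min}$ is the smallest nonzero mixing weight and $\eta$ is the smallest nonzero probability with which the *best* policy gets from one state to another within a context. The parameter involves no reward laws, no suboptimality gaps and no distances between contexts. We obtain square-root regret, with all coefficients polynomial for fixed $M$, in the following cases:

- LMDPs with deterministic transitions and random rewards, where $\lambda\ge w_{\min}$. These include the known hard instances.
- LMDPs whose transition probabilities are all at least $p$, where $\lambda\ge w_{\min}p^{8M}$.
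- Episodic latent bandits, where $\lambda\ge w_{\min}$.
- Reward-mixing MDPs with arbitrary dynamics, where a different warm-up gives regret $\Gamma\sqrt{T/w_{\min}}\,\ln T$.

Our starting point is the Hellinger decoupling of Agarwal and Zhang (2022). It bounds the error of a posterior sample on its own optimal policy by its Hellinger error on the policy of an independent sample. Existing LMDP analyses control errors only through policies that switch behavior in mid-episode. Such policies can be far from optimal, and running them to accuracy $\epsilon$ costs regret of order $\epsilon^{-2}$. We need them only to accuracy $T^{-1/5}$. The surviving models then lie within order $T^{-1/2}$ of one linear space, in which decoupling holds for the optimal policies themselves.

We do not remove the additive term. It can be exponential in $H$ or worse, and a bound free of $\lambda$ for all LMDPs remains open. Our guarantees are statistical, and we make no claim of computational efficiency.

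## 2 Related work

**Latent MDPs.** Square-root regret is known when the context is revealed after each episode (Kwon et al., 2021a; Zhou et al., 2023; Lee et al., 2023). Other guarantees assume that the contexts are well separated (Kwon et al., 2021a; Chen et al., 2024). Without such conditions, only PAC bounds were available. These cover reward-mixing MDPs (Kwon et al., 2021b, 2023), latent bandits (Kwon et al., 2022) and general LMDPs (Kwon et al., 2024a). Treating histories as states gives square-root regret with a coefficient exponential in $H$.

**Regret under partial observability.** Liu et al. (2022) obtain square-root regret when a single observation is informative about the hidden state, and $T^{2/3}$ when several steps are needed. Chen et al. (2023) show that the latter rate cannot be improved with a polynomial coefficient. Kwon et al. (2024b) prove a similar lower bound for LMDPs with side information. The LMDPs considered here need not satisfy any revealing condition, and their contexts need not be identifiable.

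**Posterior sampling and localization.** The optimistic posterior is due to Zhang (2022). We use the likelihood-based version of Agarwal and Zhang (2022), and Proposition 3 is their online learning argument applied to whole trajectories. Exploring briefly so that a nonlinear remainder becomes second order is an idea used for bilinear bandits by Jun et al. (2019). Eliminating mixture components one coordinate at a time is standard in moment methods (Chen and Moitra, 2019; Kwon et al., 2023).

**Relationship with Kwon et al. (2024a).** Our warm-up for general LMDPs is a variant of their algorithm. Proposition 4 is essentially their result, which we prove in the form we need. Their elimination argument bounds the *entire* model error by a constant times the error on a set of tests. Our new ingredient is Proposition 1, which runs an elimination repeatedly inside a series expansion of the likelihood. The low-order terms are kept and learned on-policy, and the remainder is bounded by a *power* of the test error.

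## 3 Setting and Preliminaries

There are $S$ states, $A$ actions and a finite reward set $\mathcal R\subset[0,1]$. Episodes have $H$ steps and start in a fixed state. A random initial state can be modeled by adding one step.

We view trajectories as paths in a layered graph. Its nodes are a root in layer $1$, the pairs $(h,s)$ for $2\le h\le H$, and one terminal node $\top$ in layer $H+1$. An edge $e=(v,a,r,v')$ joins consecutive layers, with tail $e^-=v$ and head $e^+=v'$. The number of edges is $N\le HS^2A|\mathcal R|$. We write $u\preceq v$ if $u=v$ or $u$ lies in an earlier layer. We assume $N\ge2$ and $T\ge3$. The symbol $\Gamma$ denotes a quantity bounded by $(MN)^{cM}$ for an absolute constant $c$ that may change between occurrences.

An MDP $j$ assigns probabilities $P_j(e)$ to edges, forming a distribution over $(r,v')$ for each $(v,a)$. For a path $\sigma$, let $P_j(\sigma)$ be the product over its edges. An LMDP is a tuple $\theta=(w_j,P_j)_{j=1}^M$, where $w$ is a probability vector, and we write $P_\theta=\sum_jw_jP_j$. The true LMDP is $\theta_\star$.

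Policies may depend on the history, and a *Markov* policy always means a deterministic map from nodes to actions. If $\pi(\tau)$ is the product of the action probabilities along a trajectory $\tau$, the law of the trajectory is $\mathbb P^\pi_\theta(\tau)=\pi(\tau)P_\theta(\tau)$. For a function $f$ on trajectories, set
$$\|f\|_\pi=\sum_\tau\pi(\tau)|f(\tau)|.$$
We use $D_H(P,Q)^2=\sum(\sqrt P-\sqrt Q)^2$, so that $\tfrac12D_H^2\le\mathrm{TV}\le D_H$.

Let $V^\pi_\theta\in[0,1]$ be the expectation of $\frac1H\sum_hr_h$. Let $\pi_\theta$ be an optimal history-dependent policy for $\theta$, with value $V_\theta$. The regret of policies $\pi_1,\dots,\pi_T$ is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(V_\star-V_\star^{\pi_t}\big).$$

**Reach probabilities.** For $u\preceq v$, let $\mathbb P_j^\pi(v\mid u)$ be the probability of visiting $v$ from $u$ in MDP $j$, and let $\rho_j(u,v)=\max_\pi\mathbb P^\pi_j(v\mid u)$. The maximum is attained by a Markov policy.

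Fix $K=8M$. A *chain* $\mathbf e=(e_1,\dots,e_K)$ is a subsequence of $K$ edges of some path from the root to $\top$. Its *waypoints* are $u_0=\text{root}$ and $u_l=e_l^+$. Define
$$q_j(\mathbf e)=w_j\prod_{l=1}^K\rho_j(u_{l-1},u_l).$$
This is the largest achievable probability of being in context $j$ and visiting all the waypoints.

**Definition 1 (Reachability).** $\lambda(\theta)$ is the smallest positive value of $q_j(\mathbf e)$ over contexts and chains, or $1$ if there is none.

If every positive $\rho_j(u,v)$ is at least $\eta$, then $\lambda(\theta)\ge w_{\min}\eta^{8M}$.

**Lemma 1 (Rounding).** There are a finite set $\mathcal G$ of LMDPs and a map $\theta\mapsto\theta^\circ\in\mathcal G$ such that $P_{\theta^\circ}\ge(1-1/T)P_\theta$ pointwise, and
$$\omega:=\ln|\mathcal G|+2=O(MN\ln(MNT)).$$
In particular, $\|P_{\theta^\circ}-P_\theta\|_\pi\le2/T$ for every $\pi$.

*Proof.* Let $L=(M+N)(H+1)T$. Replace each probability vector $x$ in $\theta$ by the normalization of $(\lceil Lx_i\rceil)_i$. Each entry shrinks by at most a factor $1-\frac1{(H+1)T}$, and each term of $P_\theta(\tau)$ has $H+1$ factors. There are at most $(L+1)^{M+MN}$ possible results. ∎

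## 4 Localized Optimistic Posterior Sampling

> **Algorithm 1: Localized Optimistic Posterior Sampling (LOPS)**
>
> **Input:** a class $\Theta_0$ of LMDPs, a warm-up routine, and $\gamma\in(0,1]$.
>
> 1. Run the warm-up, which returns a set $\mathcal C$ of LMDPs.
> 2. Let $\mathcal G_0=\{\theta^\circ:\theta\in\mathcal C\cap\Theta_0\}$.
> 3. For each remaining episode $t=1,2,\dots$:
>    - Set $p_t(\theta)\propto\exp\big(\sum_{s<t}[\gamma V_\theta+\tfrac12\ln P_\theta(\tau_s)]\big)$ on $\mathcal G_0$.
>    - Draw $\theta_t\sim p_t$, play $\pi_{\theta_t}$ for the whole episode, and observe $\tau_t$.

The algorithm stops after $T$ episodes in total. If $p_t$ is undefined, it plays arbitrarily.

**Warm-up.** The warm-up is too short to identify a policy good enough for square-root regret. Its purpose is to confine the prior to a region where decoupling holds.

**Trajectory likelihood.** The weights use the likelihood of whole trajectories. The algorithm never estimates the context of an episode or matches the contexts of one model to those of another.

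**On-policy data.** After the warm-up, every policy played is optimal for a sampled model. This is the $Q$-type policy generator of Agarwal and Zhang (2022), and it is the reason the analysis gives a regret bound.

## 5 Main Result

We measure the quality of the warm-up as follows. For a chain $\mathbf e$ and $J\subseteq[K]$, let $F_J$ be the event that the trajectory visits every waypoint of $\mathbf e$ and uses the edge $e_l$ for each $l\in J$. Define
$$\Delta_\theta(\mathbf e)=\max_{\pi\text{ Markov}}\ \max_{J\subseteq[K]}\ \big|\mathbb P_\theta^\pi(F_J)-\mathbb P_\star^\pi(F_J)\big|.$$

**Definition 2 (Residual).** With $q_j$ computed in the model $\theta$, let
$$\mathrm{res}(\theta)=\max_{j,\mathbf e}\ \min\Big\{q_j(\mathbf e),\ \frac{\Delta_\theta(\mathbf e)^4}{q_j(\mathbf e)^3}\Big\}.$$
Terms with $q_j(\mathbf e)=0$, and an empty maximum, count as zero.

Set $D=(MN)^K$ and $B=M(96M^5N)^K$. Both are at most $\Gamma$.

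**Theorem 1 (Regret after localization).** Suppose that, with probability at least $1-1/T$, the warm-up uses at most $T_0$ episodes, $\theta_\star\in\mathcal C\cap\Theta_0$, and $\mathrm{res}(\theta)\le\epsilon$ for all $\theta\in\mathcal C\cap\Theta_0$. Then LOPS with $\gamma=\min\{1,\sqrt{\omega/(D^2T)}\}$ satisfies
$$\mathrm{Reg}(T)\le T_0+7D\sqrt{\omega T}+DB\epsilon T.$$

Accuracy $\Delta$ costs about $\Delta^{-2}$ episodes. If the residual were proportional to $\Delta$, balancing the first and last terms would give $T^{2/3}$. The improvement comes from the higher power in Definition 2.

### Proof of Theorem 1

The first step is the structural result, proved in Appendix A.

**Proposition 1 (Local linear structure).** There is a linear space $\mathcal F$ of functions on trajectories, depending only on $\theta_\star$ and of dimension at most $D$, with the following property. For every LMDP $\theta$ there is $g_\theta\in\mathcal F$ such that
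$$\sup_\pi\|P_\theta-P_\star-g_\theta\|_\pi\le B\,\mathrm{res}(\theta).$$

The space $\mathcal F$ is unknown to the learner, but posterior sampling does not need to know it. For a finitely supported distribution $p$ over models, let
$$\mathcal H(p)=\mathbb E_{\theta,\theta'\sim p}\,D_H\big(\mathbb P_\theta^{\pi_{\theta'}},\mathbb P_\star^{\pi_{\theta'}}\big)^2,$$
where $\theta$ and $\theta'$ are independent. The next two propositions are proved in Appendices B and C.

**Proposition 2 (On-policy Hellinger decoupling).** Suppose that each $\theta$ in the support of $p$ has some $g_\theta\in\mathcal F$ with $\sup_\pi\|P_\theta-P_\star-g_\theta\|_\pi\le\xi$. Then
$$\mathbb E_{\theta\sim p}\big[V_\theta-V_\star^{\pi_\theta}\big]\le D\sqrt{\mathcal H(p)}+D\xi.$$

**Proposition 3 (Posterior convergence).** If $\theta_\star^\circ\in\mathcal G_0$, then for every $T'\le T$,
$$\sum_{t=1}^{T'}\mathbb E\Big[V_\star-V_{\theta_t}+\frac{\mathcal H(p_t)}{6\gamma}\Big]\le\frac\omega\gamma+\gamma T.$$

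*Proof of Theorem 1.* If $\gamma=1$, then $D\sqrt{\omega T}\ge T$ and the bound is trivial. Otherwise, condition on a successful warm-up. Failure contributes at most $1$ to the regret.

By Proposition 1 and Lemma 1, Proposition 2 applies to every $p_t$ with $\xi=B\epsilon+2/T$. Write the regret of an episode as $(V_\star-V_{\theta_t})+(V_{\theta_t}-V_\star^{\pi_{\theta_t}})$, and use $D\sqrt{\mathcal H}\le\mathcal H/(6\gamma)+\frac32\gamma D^2$. Proposition 3 gives
$$\mathrm{Reg}(T)\le1+T_0+\frac\omega\gamma+\gamma T+\frac32\gamma D^2T+DB\epsilon T+2D.$$
Substituting $\gamma$ proves the claim. ∎

## 6 Model Classes and Residual Estimates

### 6.1 General latent MDPs

The following warm-up is described and analyzed in Appendix D.

**Proposition 4 (after Kwon et al., 2024a).** For every $\Delta\in(0,1)$ there is a routine that uses at most $(MN\ln(T/\Delta))^{O(M)}\Delta^{-2}$ episodes and returns a set $\mathcal C$. With probability at least $1-1/T$, we have $\theta_\star\in\mathcal C$, and $\mathrm{TV}(\mathbb P_\theta^\pi,\mathbb P_\star^\pi)\le\Delta$ for all $\theta\in\mathcal C$ and all Markov $\pi$.

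We run it with $\Delta=T^{-1/5}$. We take $\Theta_0$ to be the class of LMDPs in which no $q_j(\mathbf e)$ lies in the interval $(T^{-1/2},T^{-1/10})$.

**Corollary 1 (Regret in latent MDPs).** With these inputs, for every LMDP $\theta_\star$, LOPS satisfies
$$\mathrm{Reg}(T)\le\Gamma\sqrt{T\ln T}+\lambda(\theta_\star)^{-10}.$$
The second term can be dropped whenever $\theta_\star\in\Theta_0$.

*Proof.* If $\theta_\star\notin\Theta_0$, then $\lambda(\theta_\star)<T^{-1/10}$, so $\mathrm{Reg}(T)\le T<\lambda(\theta_\star)^{-10}$.

Suppose that $\theta_\star\in\Theta_0$ and that the warm-up succeeds, and take $\theta\in\mathcal C\cap\Theta_0$. For each $j$ and $\mathbf e$, either $q_j(\mathbf e)\le T^{-1/2}$, or
$$\frac{\Delta_\theta(\mathbf e)^4}{q_j(\mathbf e)^3}\le T^{-4/5+3/10}=T^{-1/2}.$$
Hence $\mathrm{res}(\theta)\le T^{-1/2}$. Since $(\ln T)^a\le(10a)^aT^{1/10}$, we also have $T_0\le(MN\ln T)^{O(M)}T^{2/5}\le\Gamma\sqrt T$. Theorem 1 completes the proof. ∎

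**Optimality.** The rate $\sqrt T$ is necessary even for ordinary bandits. The lower bound of Kwon et al. (2021a) uses deterministic transitions and uniform weights, so that $\lambda\ge1/M$. A regret bound yields a PAC bound by online-to-batch conversion, and therefore the exponent in $\Gamma$ must grow linearly with $M$.

### 6.2 Reward-mixing MDPs

In a reward-mixing MDP, $P_j(v,a,r,v')=P(v'\mid v,a)R_j(r\mid v,a)$, with an unknown transition kernel shared by all contexts. A rare state is then rare in every context, and an estimate with the right variance makes reachability unnecessary.

Let $\Theta_w$ be the class of reward-mixing MDPs whose nonzero weights are at least $w$. For $I\subseteq[H]$, let $\mathbb P_\theta^{\pi,I}$ be the joint law of all the states and of the rewards at the steps in $I$. Appendix E proves the following.

**Proposition 5.** Suppose $\theta_\star\in\Theta_w$. For each $n\le T$ there is a routine that uses $n$ episodes and returns $\mathcal C\subseteq\Theta_w$. With probability at least $1-1/T$, we have $\theta_\star\in\mathcal C$, and
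$$D_H\big(\mathbb P_\theta^{\pi,I},\mathbb P_\star^{\pi,I}\big)^2\le\delta^2:=\frac{\Gamma\ln^2T}{n}$$
for all $\theta\in\mathcal C$, all Markov $\pi$ and all $|I|\le K$.

**Corollary 2 (Regret in reward-mixing MDPs).** Run LOPS with $\Theta_0=\Theta_w$ and this warm-up, taking $n=\min\{T,\lceil\sqrt{T/w}\,\ln T\rceil\}$. For every $\theta_\star\in\Theta_w$,
$$\mathrm{Reg}(T)\le\Gamma\sqrt{T/w}\,\ln T.$$

*Proof.* The case $n=T$ is trivial. Otherwise, suppose the warm-up succeeds, and fix $\theta\in\mathcal C$ and a chain $\mathbf e$. Since transitions are shared, $q_j(\mathbf e)=w_jq$, where $q$ is the largest probability of visiting all the waypoints in $\theta$.

Under a Markov policy, each $F_J$ is determined by the states and at most $K$ rewards, and $\mathbb P_\theta^\pi(F_J)\le q$. The square roots of its probabilities under $\theta$ and $\theta_\star$ differ by at most $\delta$. Hence $\Delta_\theta(\mathbf e)\le2\delta\sqrt q+\delta^2$.

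If $q\le\delta^2$, then $q_j\le\delta^2$. Otherwise $\Delta_\theta\le3\delta\sqrt q$, and for $w_j>0$,
$$\min\{q_j,\Delta_\theta^4/q_j^3\}\le\Delta_\theta^2/q_j\le9\delta^2/w.$$
Thus $\mathrm{res}(\theta)\le9\delta^2/w$, and Theorem 1 gives the bound. ∎

For uniform weights, the regret is $\Gamma\sqrt T\ln T$, with no condition on the transitions or the reward laws.

## 7 Conclusion

After a coarse warm-up, latent MDPs admit on-policy Hellinger decoupling, and optimistic posterior sampling attains square-root regret without separation or observability. The remaining case is that of contexts that reach some waypoints with probability between $T^{-1/2}$ and $T^{-1/10}$. They may be too rare for the warm-up to resolve and yet common enough to affect the regret. Deciding whether they can force a worse rate would complete the minimax picture. Whether the warm-up itself is needed is also open.

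## References

- A. Agarwal and T. Zhang (2022). Model-based RL with optimistic posterior sampling: Structural conditions and sample complexity. *NeurIPS*.
- F. Chen, C. Daskalakis, N. Golowich and A. Rakhlin (2024). Near-optimal learning and planning in separated latent MDPs. arXiv:2406.07920.
- F. Chen, H. Wang, C. Xiong, S. Mei and Y. Bai (2023). Lower bounds for learning in revealing POMDPs. *ICML*.
- S. Chen and A. Moitra (2019). Beyond the low-degree algorithm: Mixtures of subcubes and their applications. *STOC*.
- K.-S. Jun, R. Willett, S. Wright and R. Nowak (2019). Bilinear bandits with low-rank structure. *ICML*.
- J. Kwon, Y. Efroni, C. Caramanis and S. Mannor (2021a). RL for latent MDPs: Regret guarantees and a lower bound. arXiv:2102.04939.
- J. Kwon, Y. Efroni, C. Caramanis and S. Mannor (2021b). Reinforcement learning in reward-mixing MDPs. *NeurIPS*.
- J. Kwon, Y. Efroni, C. Caramanis and S. Mannor (2022). Tractable optimality in episodic latent MABs. *NeurIPS*.
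- J. Kwon, Y. Efroni, C. Caramanis and S. Mannor (2023). Reward-mixing MDPs with a few latent contexts are learnable. *ICML*. arXiv:2210.02594.
- J. Kwon, S. Mannor, C. Caramanis and Y. Efroni (2024a). RL in latent MDPs is tractable: Online guarantees via off-policy evaluation. arXiv:2406.01389.
- J. Kwon, Y. Efroni, S. Mannor and C. Caramanis (2024b). Prospective side information for latent MDPs. *ICML*. arXiv:2310.07596.
- J. N. Lee, A. Agarwal, C. Dann and T. Zhang (2023). Learning in POMDPs is sample-efficient with hindsight observability. arXiv:2301.13857.
- Q. Liu, A. Chung, C. Szepesvári and C. Jin (2022). When is partially observable reinforcement learning not scary? *COLT*.
- T. Zhang (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*.
- R. Zhou, R. Wang and S. S. Du (2023). Horizon-free and variance-dependent reinforcement learning for latent Markov decision processes. *ICML*.

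## Appendix A. Proof of Proposition 1

Fix $\theta$. We call its contexts *candidates* and index them by $j$. The contexts of $\theta_\star$ are *true* and are indexed by $m$. The two index sets are disjoint, and $i$ ranges over all $2M$ contexts.

### A.1 Expanding a candidate around a true context

For each $i$ and $u\preceq v$, choose a Markov policy $\psi_{i,u,v}$ attaining $\rho_i(u,v)$. Averaging over these policies, set
$$U_i(u,v)=\frac1{2M}\sum_{i'}\mathbb P_i^{\psi_{i',u,v}}(v\mid u).$$
Then
$$\frac{\rho_i(u,v)}{2M}\le U_i(u,v)\le\rho_i(u,v),\qquad U_i(u,u)=U_i(u,\top)=1.\tag{1}$$
For an edge with $u\preceq e^-$, we have $U_i(u,e^-)P_i(e)\le\rho_i(u,e^+)\le2M\,U_i(u,e^+)$. Hence there is $\kappa_i(u,e)\in[0,2M]$ such that
$$U_i(u,e^-)P_i(e)=U_i(u,e^+)\,\kappa_i(u,e).\tag{2}$$
We take $\kappa_i(u,e)=0$ if $U_i(u,e^+)=0$.

Let $c_{jm}(u,v)=U_j(u,v)/U_m(u,v)$, or $0$ if the denominator vanishes. Define
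$$b_{jm}(u,e)=c_{jm}(u,e^-)P_j(e)-P_m(e)\,c_{jm}(u,e^+).$$

**Lemma 2.** Let $\sigma$ be a path from $u$ to $\top$. Write $\sigma_{<e}$ and $\sigma_{>e}$ for its parts before and after an edge $e$. Then
$$P_j(\sigma)=P_m(\sigma)+\sum_{e\in\sigma}P_m(\sigma_{<e})\,b_{jm}(u,e)\,P_j(\sigma_{>e}).\tag{3}$$
Moreover,
$$\rho_m(u,e^-)\,|b_{jm}(u,e)|\le2M\,U_j(u,e^+)\,|\kappa_j(u,e)-\kappa_m(u,e)|.\tag{4}$$

*Proof.* For a node $v$ on $\sigma$, let
$$X_v=P_m(\sigma\text{ up to }v)\;c_{jm}(u,v)\;P_j(\sigma\text{ after }v).$$
By (1), $X_u=P_j(\sigma)$ and $X_\top=P_m(\sigma)$. The summand in (3) is $X_{e^-}-X_{e^+}$, so the sum telescopes.

If $U_m(u,e^-)=0$, the left side of (4) is zero by (1). Otherwise (2) gives
$$U_m(u,e^-)\,b_{jm}(u,e)=U_j(u,e^+)\big(\kappa_j(u,e)-\kappa_m(u,e)\big).$$
This also holds when $U_m(u,e^+)=0$, because then $c_{jm}(u,e^+)=\kappa_m(u,e)=0$. Now use (1). ∎

### A.2 Choosing the true contexts

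Fix a candidate $j$. We will apply (3) repeatedly, each time to the trailing factor $P_j(\sigma_{>e})$. The true context $m_l$ used in the $l$-th application may depend on the edges $e_1,\dots,e_{l-1}$ chosen in earlier applications. We select it by the following rule.

The rule works in *rounds*. At the start of a round all $2M$ contexts are live. At step $l$, let $m_l$ be the live true context of smallest index. Once $e_l$ is given, put
$$\kappa_i^l=\kappa_i(u_{l-1},e_l),\qquad d_l=|\kappa_j^l-\kappa_{m_l}^l|.$$
We remove one context and record a factor $\varphi_l$, using the first case that applies.

1. Some live candidate has $\kappa_i^l<\kappa_j^l-d_l/2$. Remove a live candidate with the smallest value $a$ of $\kappa_i^l$, and set $\varphi_l(i)=\kappa_i^l-a$.
2. Some live candidate has $\kappa_i^l>\kappa_j^l+d_l/2$. Remove a live candidate with the largest value $a$, and set $\varphi_l(i)=a-\kappa_i^l$.
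3. Every live candidate is within $d_l/2$ of $\kappa_j^l$. Remove $m_l$, and set $\varphi_l(i)=\pm(\kappa_i^l-\kappa_{m_l}^l)$, with the sign chosen so that $\varphi_l(j)=d_l$.

In each case, $\varphi_l$ vanishes at the removed context, is nonnegative at all live candidates, and satisfies $\varphi_l(j)\ge d_l/2$. The candidate $j$ is never removed.

The round ends when no true context is live, and a new round then begins. A round has at most $2M-1$ steps, so $K=8M$ steps contain four complete rounds.

**Lemma 3.** For a chain $\mathbf e$, let $W_i=w_i\prod_{l=1}^KU_i(u_{l-1},u_l)$. If $W_j>0$, then
$$W_j\prod_{l=1}^Kd_l\le(6M)^K\min\big\{W_j,\ \Delta_\theta(\mathbf e)^4/W_j^3\big\}.$$

*Proof.* For $J\subseteq[K]$, equation (2) gives
$$W_i\prod_{l\in J}\kappa_i^l=w_i\prod_{l\notin J}U_i(u_{l-1},u_l)\prod_{l\in J}U_i(u_{l-1},e_l^-)P_i(e_l).$$
The factors concern disjoint intervals of steps. Each $U_i$ is an average over Markov policies, with averaging weights that do not depend on $i$. Concatenate these policies, playing the action of $e_l$ at its step when $l\in J$. The right side is then an average of $w_i\mathbb P_i^\pi(F_J)$ over a distribution of Markov policies that is the same for every $i$. Therefore
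$$\Big|\sum_{i\text{ candidate}}W_i\prod_{l\in J}\kappa_i^l-\sum_{i\text{ true}}W_i\prod_{l\in J}\kappa_i^l\Big|\le\Delta_\theta(\mathbf e).\tag{5}$$

Let $R$ be the set of steps of a complete round, and let $\varphi=\prod_{l\in R}\varphi_l$. This product vanishes at every true context and every removed candidate. It is nonnegative at the other candidates. As a multilinear polynomial in $(\kappa^l)_{l\in R}$, its coefficients have absolute sum at most $(1+2M)^{|R|}$. By (5),
$$W_j\prod_{l\in R}\frac{d_l}2\le\sum_{i\text{ candidate}}W_i\varphi(i)\le(1+2M)^{|R|}\Delta_\theta(\mathbf e).$$
Thus $\prod_{l\in R}d_l\le(6M)^{|R|}\Delta_\theta(\mathbf e)/W_j$.

Apply this to four rounds, and use $d_l\le2M$ at the other steps. This gives the second term of the minimum. Using $d_l\le2M$ at every step gives the first. ∎

### A.3 The linear space and the remainder

Removing a subsequence $\mathbf e=(e_1,\dots,e_k)$ from a trajectory $\tau$ leaves paths $\sigma_1,\dots,\sigma_{k+1}$, some of which may be empty. Put $\beta_j(\mathbf e)=\prod_{l\le k}b_{jm_l}(u_{l-1},e_l)$. Applying (3) to depth $K$ gives
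$$P_j(\tau)=\sum_{\substack{\mathbf e\subseteq\tau\\|\mathbf e|<K}}\beta_j(\mathbf e)\prod_{l=1}^{|\mathbf e|+1}P_{m_l}(\sigma_l)\ +\ \underbrace{\sum_{\substack{\mathbf e\subseteq\tau\\|\mathbf e|=K}}\beta_j(\mathbf e)\,P_j(\sigma_{K+1})\prod_{l=1}^KP_{m_l}(\sigma_l)}_{\mathrm{Rem}_j(\tau)}.\tag{6}$$
Both $\beta_j(\mathbf e)$ and the indices $m_l$ depend on $\tau$ only through $\mathbf e$.

Let $\mathcal F$ be the span of the functions
$$\tau\mapsto\mathbf 1\{\mathbf e\subseteq\tau\}\prod_{l=1}^{k+1}P_{m_l}(\sigma_l),$$
over all $k<K$, all $\mathbf e$ of length $k$, and *all* sequences of true contexts. This space depends only on $\theta_\star$, and its dimension is at most $\sum_{k<K}N^kM^{k+1}\le D$. It contains the first sum in (6), and it contains $P_\star$ by the case $k=0$. Hence
$$g_\theta=P_\theta-P_\star-\sum_jw_j\mathrm{Rem}_j\in\mathcal F.$$

To bound the remainder, fix a history-dependent policy $\pi$ and a chain $\mathbf e$. Sum over the trajectories containing $\mathbf e$, working backward from the last piece.

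- Given any earlier history, the sum over $\sigma_{K+1}$ of its action probabilities times $P_j(\sigma_{K+1})$ is $1$.
- The action probability of each $e_l$ is at most $1$.
- Given any earlier history, the corresponding sum over $\sigma_l$ is a probability of reaching $e_l^-$ from $u_{l-1}$ in MDP $m_l$. It is therefore at most $\rho_{m_l}(u_{l-1},e_l^-)$.

Together with (4), this yields
$$w_j\|\mathrm{Rem}_j\|_\pi\le(2M)^K\sum_{\text{chains }\mathbf e}W_j\prod_{l=1}^Kd_l.$$
By (1), $(2M)^{-K}q_j(\mathbf e)\le W_j\le q_j(\mathbf e)$. Lemma 3 then bounds each summand by $(6M)^K(2M)^{3K}\mathrm{res}(\theta)$. There are at most $N^K$ chains and $M$ candidates, so the total is at most $M(96M^5N)^K\mathrm{res}(\theta)$. ∎

## Appendix B. Proof of Proposition 2

Identify $\mathcal F$ with a Euclidean space of dimension at most $D$. John's theorem states that a norm in dimension $d$ is within a factor $\sqrt d$ of a Euclidean norm. Apply it to each seminorm $\|\cdot\|_\pi$ modulo its kernel. This gives positive semidefinite matrices $Q_\pi$ such that
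$$\|g\|_\pi^2\le g^\top Q_\pi g\le D\|g\|_\pi^2\qquad\text{for all }g\in\mathcal F.$$

Let $\bar Q=\mathbb E_{\theta\sim p}Q_{\pi_\theta}$. For $\theta$ in the support of $p$, we have $\ker\bar Q\subseteq\ker Q_{\pi_\theta}$. Hence $Q_{\pi_\theta}\preceq\mathrm{tr}(\bar Q^\dagger Q_{\pi_\theta})\,\bar Q$, and the trace has expectation at most $D$. By Cauchy–Schwarz,
$$\mathbb E_\theta\|g_\theta\|_{\pi_\theta}\le\sqrt{D\,\mathbb E_\theta\,g_\theta^\top\bar Qg_\theta}\le D\sqrt{\mathbb E_{\theta,\theta'}\|g_\theta\|^2_{\pi_{\theta'}}}.$$
Since $\|g_\theta\|_\pi\le2D_H(\mathbb P_\theta^\pi,\mathbb P_\star^\pi)+\xi$, the right side is at most $D(2\sqrt{\mathcal H(p)}+\xi)$. Finally,
$$V_\theta-V_\star^{\pi_\theta}\le\tfrac12\|P_\theta-P_\star\|_{\pi_\theta}\le\tfrac12\big(\|g_\theta\|_{\pi_\theta}+\xi\big).$$
Taking expectations proves the claim. ∎

## Appendix C. Analysis of the posterior

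Define
$$Z_t=\frac1{|\mathcal G_0|}\sum_{\theta\in\mathcal G_0}\ \prod_{s\le t}e^{\gamma(V_\theta-V_\star)}\sqrt{\frac{P_\theta(\tau_s)}{P_\star(\tau_s)}},\qquad Z_0=1.$$
By Lemma 1, $V_{\theta_\star^\circ}\ge V_\star-1/T$. Keeping only the term of $\theta_\star^\circ$ gives
$$\ln Z_{T'}\ge-\ln|\mathcal G|-\gamma+\tfrac T2\ln(1-1/T)\ge-\omega.$$

For every policy $\pi$, the expectation of $\sqrt{P_\theta/P_\star}$ under $\mathbb P_\star^\pi$ is $1-\frac12D_H(\mathbb P_\theta^\pi,\mathbb P_\star^\pi)^2$. Let $\mathbb E_t$ condition on the episodes before $t$. Using $\ln z\le z-1$,
$$\mathbb E_t\ln\frac{Z_t}{Z_{t-1}}\le\mathbb E_{\theta,\theta'\sim p_t}\Big[e^{\gamma(V_\theta-V_\star)}\Big(1-\tfrac12D_H\big(\mathbb P_\theta^{\pi_{\theta'}},\mathbb P_\star^{\pi_{\theta'}}\big)^2\Big)\Big]-1.$$
For $|x|\le1$ we have $\frac13\le e^x\le1+x+x^2$. The right side is therefore at most
$$\gamma\,\mathbb E_{\theta\sim p_t}[V_\theta-V_\star]+\gamma^2-\tfrac16\mathcal H(p_t).$$
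Summing over $t\le T'$ and dividing by $\gamma$ proves Proposition 3. ∎

## Appendix D. The warm-up for general latent MDPs

The elimination and doubling arguments in this appendix follow Kwon et al. (2024a).

### D.1 Tests and off-policy evaluation

Let $\Psi$ be a nonempty list of Markov policies, and set $\bar U_i(u,v)=|\Psi|^{-1}\sum_{\psi\in\Psi}\mathbb P_i^\psi(v\mid u)$. Vectors below are indexed by contexts and multiplied coordinatewise.

A *block* from a node $u$ is one of the following:

- a later node $v$, with vector $\bar U(u,v)$, ending at $v$;
- an edge $e$ with $u\preceq e^-$, with vector $\bar U(u,e^-)P(e)$, ending at $e^+$.

A *test* is a sequence of at most $2M$ consecutive blocks from the root. There are at most $(2N+1)^{2M}$ tests. To run one, follow a fresh uniform draw from $\Psi$ in each block, and play the action of $e$ at the last step of an edge block. The test succeeds if all its specified nodes and edges occur. Its success probability is $\sum_jw_jz_j$, where $z$ is the product of the block vectors.

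**Lemma 4.** Let $\delta\in(0,1]$ and $C\ge1$. Suppose that the success probabilities under $\theta$ and $\theta_\star$ differ by at most $\delta$ on every test. Let $\pi$ be a Markov policy with $\mathbb P_m^\pi(v\mid u)\le C(\bar U_m(u,v)+\delta)$ for all true $m$ and all $u\preceq v$. Then
$$\mathrm{TV}(\mathbb P_\theta^\pi,\mathbb P_\star^\pi)\le(8CN)^{2M}\delta.$$

*Proof.* For $c\in\mathbb R^{2M}$, let $\langle c\rangle$ be the sum of its true coordinates minus the sum of its candidate coordinates. Call $(u,c)$ *$k$-good* if:

- $c\ge0$ has at most $k$ nonzero coordinates;
- its true coordinates sum to at most $1$;
- $|\langle cz\rangle|\le\delta$ for every product $z$ of at most $k$ consecutive block vectors from $u$, including the empty product.

Define $\Phi(u,c)=\sum_{\sigma:u\to\top}\pi(\sigma)\langle cP(\sigma)\rangle_+$. We show by induction on $k$ that $\Phi(u,c)\le(8CN)^k\delta$ for $k$-good pairs. The lemma is the case where $u$ is the root, $c$ is the vector of mixing weights, and $k=2M$.

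If no true context is in the support of $c$, then $\Phi=0$. This includes the case $k=0$. Otherwise, call a node $v$ *covered* if $\bar U_m(u,v)\ge\delta$ for some true $m$ in the support. The node $u$ is covered. Each true context in the support reaches a given uncovered node with probability at most $2C\delta$. Paths that visit an uncovered node therefore contribute at most $2CN\delta$ to $\Phi$.

For an edge $e$ with covered endpoints, set
$$\alpha_e=\min_{i:\,c_i\bar U_i(u,e^+)>0}\frac{\bar U_i(u,e^-)P_i(e)}{\bar U_i(u,e^+)},\qquad c^e=\frac{c\,\big(\bar U(u,e^-)P(e)-\alpha_e\bar U(u,e^+)\big)}{1+\alpha_e}.$$
Then $0\le c^e\le c$, and $c^e$ vanishes at a minimizing coordinate. It is a combination of two one-block extensions of $c$ whose coefficients have absolute sum $1$. Hence $(e^+,c^e)$ is $(k-1)$-good.

For a path $\sigma'$ from $u$ through covered nodes, let $\alpha(\sigma')=\prod_{e\in\sigma'}\alpha_e$. If such a path $\sigma$ ends at $\top$, telescoping gives
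$$cP(\sigma)=\alpha(\sigma)\,c+\sum_{e\in\sigma}\big(\alpha(\sigma_{<e})+\alpha(\sigma_{\le e})\big)\,c^eP(\sigma_{>e}).\tag{7}$$
By induction along the path, $\alpha(\sigma')\bar U_i(u,v)\le P_i(\sigma')$ whenever $\sigma'$ ends at $v$ and $c_i>0$. Taking $i=m$ to be a context that covers $v$, we get
$$\sum_{\sigma':u\to v}\pi(\sigma')\alpha(\sigma')\le\frac{\mathbb P_m^\pi(v\mid u)}{\bar U_m(u,v)}\le2C,$$
where the sum is over paths through covered nodes.

Apply $\langle\cdot\rangle_+$ to (7) and sum over paths. Since $\pi$ is Markov, its weight factors over subpaths, and so
$$\Phi(u,c)\le2CN\delta+2C\delta+4C\sum_e\Phi(e^+,c^e)\le4CN\big(1+(8CN)^{k-1}\big)\delta\le(8CN)^k\delta.\qquad∎$$

### D.2 Proof of Proposition 4

Choose an integer $C$ such that, with $\delta=\frac12\Delta(8CN)^{-2M}$,
$$C>MN^2\log_2(2/\delta).$$
The right side is logarithmic in $C$, so some $C=O(M^2N^2\ln(MN/\Delta))$ works.

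Start with one arbitrary Markov policy in $\Psi$, and repeat the following at most $C$ times.

1. Run each test $\lceil2\delta^{-2}\ln(2CT(2N+1)^{2M})\rceil$ times.
2. Let $\mathcal C$ be the set of LMDPs whose success probabilities are all within $\delta/2$ of the observed frequencies.
3. If two models in $\mathcal C$ differ by more than $\Delta$ in total variation under some Markov policy $\pi$, append $\pi$ to $\Psi$. Otherwise stop.

Return the last $\mathcal C$. The number of episodes is as claimed. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ we have $\theta_\star\in\mathcal C$ in every iteration. We work on this event.

Suppose $\pi$ is appended. One of the two models is then more than $\Delta/2$ from $\theta_\star$ under $\pi$, while it agrees with $\theta_\star$ to within $\delta$ on all tests. Since $|\Psi|\le C$ before $\pi$ is appended, Lemma 4 shows that for some true $m$ and some pair $u,v$,
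$$\mathbb P_m^\pi(v\mid u)>\delta+\sum_{\psi\in\Psi}\mathbb P_m^\psi(v\mid u).$$
The right side lies in $[\delta,1)$, and appending $\pi$ at least doubles it. This can happen at most $\log_2(2/\delta)$ times for each of at most $MN^2$ triples $(m,u,v)$. The routine therefore meets its stopping condition within $C$ iterations. That condition, together with $\theta_\star\in\mathcal C$, gives the conclusion. ∎

## Appendix E. The warm-up for reward-mixing MDPs

We use likelihood confidence sets, as in Liu et al. (2022). Let $\ell_k(\theta)=\sum_{s\le k}\ln P_\theta(\tau_s)$ and $L=2\ln(|\mathcal G|T)+2$. Define the nested sets
$$\mathcal C_t=\Big\{\theta\in\Theta_w:\ \ell_k(\theta)\ge\sup_{\theta'\in\Theta_w}\ell_k(\theta')-L\ \text{ for all }k<t\Big\}$$
and their diameters
$$\delta_t=\max_{\pi\text{ Markov},\,|I|\le K}\ \sup_{\theta,\theta'\in\mathcal C_t}D_H\big(\mathbb P_\theta^{\pi,I},\mathbb P_{\theta'}^{\pi,I}\big).$$
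In episode $t\le n$, play a maximizing policy $\pi_t$. Return $\mathcal C_n$.

**Confidence.** For $\vartheta\in\mathcal G$, the process
$$\exp\Big(\tfrac12\big[\ell_k(\vartheta)-\ell_k(\theta_\star)\big]+\tfrac12\sum_{s\le k}D_H\big(\mathbb P_\vartheta^{\pi_s},\mathbb P_\star^{\pi_s}\big)^2\Big)$$
is a nonnegative supermartingale starting at $1$. By Ville's inequality and a union bound, with probability at least $1-1/T$ all these processes stay below $|\mathcal G|T$. We work on this event.

Lemma 1 gives $\ell_k(\theta)\le\ell_k(\theta^\circ)+2$ for $k\le T$. It follows that $\theta_\star\in\mathcal C_t$, and that each $\theta\in\mathcal C_t$ satisfies $\sum_{s<t}D_H(\mathbb P_{\theta^\circ}^{\pi_s},\mathbb P_\star^{\pi_s})^2\le2L$. The squared Hellinger distance between $\theta$ and $\theta^\circ$ is at most $2/T$ under every policy. Hence
$$\sum_{s<t}D_H\big(\mathbb P_\theta^{\pi_s},\mathbb P_\star^{\pi_s}\big)^2\le4L+4\le6L.\tag{8}$$

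**Counting visits.** A *cell* $x$ is either a node-action pair, whose outcome is the next node, or a tuple of at most $K$ such pairs in distinct layers, whose outcome is the tuple of their rewards. There are at most $\Gamma$ cells.

Under a Markov policy the state sequence is independent of the context. The conditional law of a cell's outcome therefore does not depend on the policy. For a reward cell it is $\sum_jw_j\prod_{(v,a)\in x}R_j(\cdot\mid v,a)$, even given the entire state sequence. Let $f_\theta(x)\le2$ be the squared Hellinger distance between these conditional laws in $\theta$ and $\theta_\star$. Let $\mu^\pi(x)$ be the true probability of visiting $x$.

We use two comparisons, valid for Markov $\pi$:
$$\mu^\pi(x)f_\theta(x)\le4D_H\big(\mathbb P_\theta^\pi,\mathbb P_\star^\pi\big)^2,\qquad D_H\big(\mathbb P_\theta^{\pi,I},\mathbb P_\star^{\pi,I}\big)^2\le H\sum_x\mu^\pi(x)f_\theta(x).\tag{9}$$

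For the first, let $X$ be the node-action pairs at the layers of $x$, and let $Y$ be their outcome. The triangle inequality and data processing give
$$D_H\big(P^\star_XP^\theta_{Y|X},P^\star_{XY}\big)\le D_H\big(P^\star_X,P^\theta_X\big)+D_H\big(P^\theta_{XY},P^\star_{XY}\big)\le2D_H\big(\mathbb P_\theta^\pi,\mathbb P_\star^\pi\big).$$
The square of the left side is at least $\mu^\pi(x)f_\theta(x)$.

For the second, generate the sample in $H$ stages: the $H-1$ state transitions, and then the rewards in $I$. Switch these stages from $\theta$ to $\theta_\star$ one at a time, from first to last. The squared distance between consecutive hybrids is the true expectation of $f_\theta$ at the switched stage. The triangle inequality and Cauchy–Schwarz give the bound.

Let $n_t(x)=\sum_{s<t}\mu^{\pi_s}(x)$. By (8), (9) and $f_\theta\le2\le L$, every $\theta\in\mathcal C_t$ satisfies $f_\theta(x)\le25L/(1+n_t(x))$. Passing through $\theta_\star$ with the triangle inequality,
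$$\delta_t^2\le100HL\sum_x\frac{\mu^{\pi_t}(x)}{1+n_t(x)}.$$
Since $y\le2\ln(1+y)$ on $[0,1]$, the fractions for a fixed $x$ sum over $t\le n$ to at most $2\ln(1+n)$. The diameters are nonincreasing, so
$$n\delta_n^2\le\sum_{t\le n}\delta_t^2\le\Gamma\ln^2T.$$
Together with $\theta_\star\in\mathcal C_n$, this proves Proposition 5. ∎
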